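# MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS: AN IMPLICIT FUNCTION THEOREM AND THE SHAPE OF THE FEASIBLE SET UNDER THE GENERALIZED MFCQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MPEC generalized Mangasarian–Fromovitz constraint qualification is known to characterize the Aubin property of a perturbed complementarity system. We ask what it says about the geometry of the feasible set. For continuously differentiable data in finite dimensions, we prove that it yields a single-valued Lipschitz continuous implicit function. It also forces the feasible set to have, near every point where it holds, exactly the dimension obtained by counting variables and equations. Both results extend to variational inequalities over polyhedra, and neither follows from the Aubin property for general constraint sets. Finally, the feasible set is locally a Lipschitz manifold outside a nowhere dense subset of smaller dimension. At an exceptional point, however, a punctured neighborhood can have the homotopy type of any finite simplicial complex, even for linear constraints.

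**Key Words:** Mathematical programs with equilibrium constraints, Constraint qualification, Implicit function theorem, Lipschitz selection, Aubin property, Strong regularity.

## 1 Introduction

The subject of this paper is the constraint system of the mathematical program with equilibrium constraints (MPEC)

$$
\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge 0, \tag{1}
$$

where $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^q$ are continuously differentiable. We write $X$ for its feasible set, and $M(r)$ for the feasible set obtained by adding a constant vector $r$ to the constraint functions.

Kanzow and Väth [13] derive three constraint qualifications from their Fritz John theorem for (1). The strongest is *MPEC generalized MFCQ*, which appears as NNAMCQ in [16]. It is equivalent to the Aubin property of $M$, and it is strictly weaker than MPEC-MFCQ [13, Example 4.6].

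For ordinary nonlinear programs, MFCQ gives more than the Aubin property. One can choose a feasible point that depends Lipschitz continuously on the perturbation, and the feasible set is a topological manifold with boundary of the expected dimension [8]. How much of this survives under MPEC generalized MFCQ? Assuming this condition at $x^*\in X$, we obtain the following answer.

- **There is an implicit function.** Some Lipschitz continuous map $r\mapsto x(r)\in M(r)$ is defined near $0$ and satisfies $x(0)=x^*$. The existence of such maps through all nearby points of the graph of $M$ characterizes the constraint qualification.
- **The dimension is the expected one.** Near $x^*$, every nonempty relatively open part of $X$ has dimension $n-p-q$, and an open dense part of $X$ is a Lipschitz manifold. In particular, $x^*$ is isolated in $X$ if and only if $n=p+q$.
- **The local homotopy type is unrestricted.** With suitable linear data, $X\setminus\{x^*\}$ is homotopy equivalent to any prescribed finite simplicial complex.

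The closest earlier result is the theorem of Dontchev and Rockafellar [5] that the Aubin property of a variational inequality over a polyhedron implies strong regularity. It has recently been extended to nonpolyhedral sets [3, 14]. These results concern square systems, which correspond to $n=p+q$. An MPEC with something left to optimize is underdetermined.

For underdetermined systems, the results known to us need more than the Aubin property. Continuous selections exist if the solution sets are locally convex [4], or if all matrices in Clarke's generalized Jacobian are surjective [1]. The manifold theorem for complementarity constraints in [11] also uses a rank condition of Clarke type. None of these assumptions follows from MPEC generalized MFCQ, see Example 4.5. Moreover, our first two statements fail for general constraint sets with the Aubin property, see Examples 4.6 and 5.3.

Our main tool is a rigidity theorem: a homogeneous linear complementarity system which satisfies the constraint qualification and has only the trivial solution must be square. Its proof applies a fixed point theorem to convex combinations of multipliers from different branches. This idea is due to Harder [9, 10], who used it to derive stationarity conditions. Here the multipliers are abnormal, and the difficulty is to prevent their combination from vanishing. We then reach a square system by passing to a tangent cone with maximal lineality space, in the spirit of Gfrerer's repeated linearization [7], and apply [5] to it.

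Section 2 collects the required polyhedral geometry. Section 3 contains the rigidity theorem and Section 4 the implicit function theorem. The feasible set is studied in Section 5, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ the $l_1$-norm. Polyhedra are convex. We write $K^\circ$ for the polar cone, and $T_S$, $N^F_S=T_S^\circ$, $N_S$ for the tangent, Fréchet normal and limiting normal cones of a closed set $S$. For a possibly nonconvex cone $\Gamma$, we put $\operatorname{lin}\Gamma:=\{e\mid \Gamma+\mathbb Re=\Gamma\}$. A continuous map is *piecewise linear* if its graph is a finite union of polyhedral cones. Such a map is positively homogeneous and Lipschitz continuous.

## 2 Background Material

We begin with the constraint qualification from [13, Definition 3.2].

**Definition 2.1.** *A point $x^*\in X$ satisfies* MPEC generalized MFCQ *if $(\lambda,\mu,\gamma,\nu)=0$ is the only solution of*

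$$
g'(x^*)^T\lambda+h'(x^*)^T\mu-G'(x^*)^T\gamma-H'(x^*)^T\nu=0
$$

*such that, for all $i$, we have $\lambda_i\ge0$, $\lambda_ig_i(x^*)=0$, $\gamma_iG_i(x^*)=\nu_iH_i(x^*)=0$, and either $\gamma_i\nu_i=0$ or $\gamma_i,\nu_i>0$.*

Our proofs cover variational inequalities over arbitrary polyhedra, so we use the following class of sets.

**Definition 2.2.** *An* equilibrium set *is a set of the form*

$$
\Lambda=Q\times\operatorname{gph}N_P\subseteq\mathbb R^l\times\mathbb R^q\times\mathbb R^q=:\mathbb R^k
$$

*with nonempty polyhedra $Q$ and $P$. Its codimension is $\operatorname{codim}\Lambda:=l-\dim Q+q$. It is an* equilibrium cone *if $Q$ and $P$ are cones. Such a cone is* reduced *if $Q$ and $P$ are pointed and $P$ has nonempty interior. The cases $l=0$ and $q=0$ are allowed.*

Unless stated otherwise, $\Lambda$ is an equilibrium set, $F:\mathbb R^n\to\mathbb R^k$ is continuously differentiable, and

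$$
M(r):=\{x\mid F(x)+r\in\Lambda\},\qquad X:=M(0),\qquad D:=n-\operatorname{codim}\Lambda .
$$

At $x^*\in X$, we consider the condition

$$
F'(x^*)^Tw=0,\quad w\in N_\Lambda(F(x^*))\quad\Longrightarrow\quad w=0. \tag{CQ}
$$

For any closed set $\Lambda$, the Mordukhovich criterion [15, Theorem 9.40] shows that (CQ) is equivalent to the Aubin property of $M$ at $(0,x^*)$. Since $N_\Lambda$ has a closed graph, (CQ) persists for $F+\bar r$ at $\bar x$ whenever $(\bar r,\bar x)\in\operatorname{gph}M$ is close to $(0,x^*)$.

Problem (1) corresponds to

$$
F=(g,h,G,-H),\qquad Q=\mathbb R^m_-\times\{0\}^p,\qquad P=\mathbb R^q_+ .
$$

In this case $D=n-p-q$, and (CQ) is MPEC generalized MFCQ by [13, Lemma 5.2].

**Lemma 2.3.**

*(a) For $z\in\Lambda$, the cone $\Gamma:=T_\Lambda(z)$ is an equilibrium cone with $\operatorname{codim}\Gamma=\operatorname{codim}\Lambda$. It coincides with $\Lambda-z$ near the origin. In particular, $N_\Gamma(0)=N_\Lambda(z)$.*

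*(b) In suitable orthogonal coordinates, every equilibrium cone has the form $\Gamma=\mathbb R^s\times\Gamma_0$, where $\Gamma_0$ is reduced, $\operatorname{codim}\Gamma_0=\operatorname{codim}\Gamma$, and $\operatorname{lin}\Gamma=\mathbb R^s\times\{0\}$.*

**Proof.** (a) For the factor $Q$, this is clear. For the other factor, it is the reduction lemma [6, Lemma 2E.4]: near the origin,

$$
\operatorname{gph}N_P-(x,y)\ \text{ coincides with }\ \operatorname{gph}N_K,\qquad K:=T_P(x)\cap y^\perp . \tag{2}
$$

(b) Let $\Gamma=Q\times\operatorname{gph}N_K$. Split $\operatorname{lin}Q$ off from $Q$, and decompose $\mathbb R^q$ orthogonally into $\operatorname{lin}K$, $K^\perp$ and a remaining subspace $V$. The cone $K\cap V$ is pointed and has nonempty interior in $V$. On $\operatorname{lin}K$, the relation $y\in N_K(x)$ says that $x$ is free and $y=0$. On $K^\perp$, it says that $x=0$ and $y$ is free. Collect the free coordinates in $\mathbb R^s$ and append the vanishing ones to the pointed part of $Q$. The resulting cone $\Gamma_0$ is reduced and contains no line. Hence $\operatorname{lin}\Gamma=\operatorname{lin}Q\times\operatorname{lin}K\times K^\perp$ is the free factor. □

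Let $\Gamma=Q\times\operatorname{gph}N_K$ be an equilibrium cone. For a nonempty face $E$ of $K$, define

$$
E^*:=K^\circ\cap E^\perp,\qquad \Gamma_E:=Q\times E\times E^* .
$$

Then $\operatorname{span}E^*=E^\perp$, and $\Gamma$ is the union of the finitely many *branches* $\Gamma_E$. Since $\Gamma$ is a cone, we also have

$$
N_\Gamma(\xi)\subseteq N_\Gamma(0)\qquad\forall\,\xi\in\Gamma. \tag{3}
$$

**Lemma 2.4.** *For every nonempty face $E$ of $K$, the following statements hold.*

*(a) The subspace $\operatorname{span}\Gamma_E$ has codimension $\operatorname{codim}\Gamma$ and contains $\operatorname{lin}\Gamma$. Its orthogonal complement is contained in $N_\Gamma(0)$.*

*(b) $Q^\circ\times E^*\times(E^*)^\circ\subseteq N_\Gamma(0)$.*

**Proof.** Take $x\in\operatorname{ri}E$ and $y\in\operatorname{ri}E^*$.

(a) We have $\operatorname{span}\Gamma_E=\operatorname{span}Q\times\operatorname{span}E\times E^\perp$, which gives the first sentence. Since $T_K(x)\cap y^\perp=\operatorname{span}E$, (2) yields $T_\Gamma(0,x,y)\subseteq\operatorname{span}\Gamma_E$. Now take polars and use (3).

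(b) Since $T_K(x)=(E^*)^\circ$, (2) yields $T_\Gamma(0,x,0)\subseteq Q\times(E^*)^\circ\times E^*$. We conclude in the same way. □

Finally, we recall the result for square systems.

**Theorem 2.5** ([5, Theorem 1]). *Let $K\subseteq\mathbb R^q$ be a polyhedron, $B\in\mathbb R^{q\times q}$, and $S(b):=\{x\mid b\in Bx+N_K(x)\}$. If $S$ has the Aubin property at a point of its graph, then $S$ has a single-valued Lipschitz continuous localization around that point.*

## 3 A Rigidity Result for Homogeneous Systems

In the next theorem, $L$ plays the role of the range of the Jacobian. The first assumption is (CQ) and forces $L$ to be large. The second alone does not force $L$ to be small, since a hyperplane can meet a reduced equilibrium cone only at the origin. Together, they determine the dimension of $L$.

**Theorem 3.1.** *Let $\Gamma=Q\times\operatorname{gph}N_K\subseteq\mathbb R^k$ be a reduced equilibrium cone, and let $L\subseteq\mathbb R^k$ be a subspace with*

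$$
L^\perp\cap N_\Gamma(0)=\{0\}\qquad\text{and}\qquad L\cap\Gamma=\{0\}. \tag{4}
$$

*Then $Q=\{0\}$ and $\dim L=\operatorname{codim}\Gamma$. Moreover, every translate $r+L$ meets $\Gamma$ in exactly one point, and this point is a piecewise linear function of $r$.*

**Proof.** Put $W:=Q\times\mathbb R^q\times\{0\}$.

*Step 1: $L\cap W=\{0\}$.* Suppose that $(e,0)\in L$ for some nonzero $e\in Q\times\mathbb R^q$. We construct a nonzero vector in $L^\perp\cap N_\Gamma(0)$.

The cones $Q$, $K$ and $K^\circ$ are pointed. Hence each branch $\Gamma_E$ is a pointed polyhedral cone, and by (4) the convex hull of its unit generators is disjoint from $L$. Strict separation gives $w^E=(\mu^E,u^E,v^E)\in L^\perp$ whose scalar product with each of these generators is at most $-1$. Consequently,

$$
(w^E)^T\xi\le-\|\xi\|\qquad\forall\,\xi\in\Gamma_E. \tag{5}
$$

For $\zeta=(c,z)\in Q\times\mathbb R^q$, let $x$ and $y$ be the projections of $z$ onto $K$ and $K^\circ$. By Moreau's decomposition, $z=x+y$ and $x^Ty=0$. Thus $\xi(\zeta):=(c,x,y)$ belongs to $\Gamma$ and has norm $\|\zeta\|$. Define

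$$
Y(\zeta):=\operatorname{conv}\{w^E\mid \xi(\zeta)\in\Gamma_E\}.
$$

The branches are closed and $\xi(\cdot)$ is continuous, so $Y(\zeta')\subseteq Y(\zeta)$ for $\zeta'$ near $\zeta$. Hence $Y$ has a closed graph and nonempty compact convex values. By (5),

$$
w\in L^\perp,\qquad w^T\xi(\zeta)\le-\|\zeta\|\qquad\forall\,w\in Y(\zeta). \tag{6}
$$

Now set

$$
\beta:=\max_E\|u^E-v^E\|,\qquad \rho:=2+\beta^2,\qquad Z:=\{\zeta\in Q\times\mathbb R^q\mid\|\zeta\|\le\rho\},
$$

and define on $Z$ the multifunction

$$
\Theta(\zeta):=\Big\{(\mu,u)-\max\{\|\zeta\|-1,0\}\,(0,y)+\max\{1-\|\zeta\|,0\}\,e\ \Big|\ (\mu,u,v)\in Y(\zeta)\Big\}.
$$

It is bounded and has a closed graph and nonempty compact convex values. Kakutani's theorem [12] therefore applies to

$$
(\zeta,\theta)\mapsto\{\operatorname{Proj}_Z(\zeta+\theta)\}\times\Theta(\zeta)
$$

on the product of $Z$ and a closed ball containing $\Theta(Z)$. We obtain $\zeta\in Z$ and $\theta\in\Theta(\zeta)$ with

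$$
\theta^T(\zeta'-\zeta)\le0\qquad\forall\,\zeta'\in Z. \tag{7}
$$

Let $w=(\mu,u,v)\in Y(\zeta)$ be a vector that produces $\theta$, and write $\xi(\zeta)=(c,x,y)$.

If $\|\zeta\|=\rho$, then (6) gives

$$
\begin{aligned}
\theta^T\zeta&=w^T\xi(\zeta)+(u-v)^Ty-(\rho-1)\|y\|^2\\
&\le-\rho+\beta\|y\|-\|y\|^2\ \le\ -\rho+\beta^2/4\ <\ 0 .
\end{aligned}
$$

This contradicts (7) with $\zeta'=0$. Hence $\|\zeta\|<\rho$, and (7) implies

$$
\theta\in(Q\times\mathbb R^q)^\circ=Q^\circ\times\{0\}. \tag{8}
$$

If $\|\zeta\|<1$, then $w\in L^\perp$ and $(e,0)\in L$ give $\theta^Te=(1-\|\zeta\|)\|e\|^2>0$, contrary to (8). Therefore $\|\zeta\|\ge1$. It follows from (6) that $w\ne0$, and (8) becomes

$$
\mu\in Q^\circ,\qquad u=(\|\zeta\|-1)\,y .
$$

Consider the face $E_0:=K\cap y^\perp$. We have $y\in E_0^*$ and thus $u\in E_0^*$. If $\xi(\zeta)\in\Gamma_E$, then $y\perp E$, so $E\subseteq E_0$ and $E_0^*\subseteq E^*$. Applying (5) to the vectors $(0,0,y')$ with $y'\in E_0^*$, we find $v^E\in(E_0^*)^\circ$. By convexity, $v\in(E_0^*)^\circ$. Lemma 2.4(b) now gives $w\in N_\Gamma(0)$, which contradicts (4).

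*Step 2: The system is square.* Lemma 2.4(b) with $E=K$ shows that

$$
W^\circ=Q^\circ\times\{0\}\times\mathbb R^q\subseteq N_\Gamma(0).
$$

By (4), the polyhedral cone $L+W$ has polar $\{0\}$, so $L+W=\mathbb R^k$. Given $a\in W$, we can thus find $a'\in W$ with $-a-a'\in L$. Step 1 gives $a+a'=0$. Hence $W$ is a subspace. Since $Q$ is pointed, $Q=\{0\}$. Furthermore, $\mathbb R^k=L\oplus W$, so $\dim L=k-q=\operatorname{codim}\Gamma$.

*Step 3: Unique solvability.* Lemma 2.4(a) with $E=\{0\}$, together with (4), shows that $L$ and $\{0\}\times\{0\}\times\mathbb R^q$ span $\mathbb R^k$. By Step 2, they are complementary. Let $\pi:\mathbb R^k\to\mathbb R^q$ be the linear map with kernel $L$ and $\pi(0,0,y)=y$, and put $Bx:=\pi(0,x,0)$. Then $(0,x,y)\in(r+L)\cap\Gamma$ if and only if

$$
\pi r=Bx+y,\qquad y\in N_K(x).
$$

Suppose that $(B^Tv,v)\in N_{\operatorname{gph}N_K}(0,0)$. The vector $\pi^Tv\in L^\perp$ has the last two blocks $(B^Tv,v)$. Since $Q=\{0\}$, it belongs to $N_\Gamma(0)$, and (4) gives $v=0$. This is the Mordukhovich criterion for the map $S$ of Theorem 2.5 at $(0,0)$.

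Hence $S$ has a single-valued Lipschitz continuous localization there. Its graph is a finite union of polyhedral cones. By scaling, $S$ is single-valued on all of $\mathbb R^q$ and piecewise linear, which proves the last assertion. □

## 4 Implicit Functions for MPECs

We first treat linear systems. Part (b) of the next lemma places a translate of one fixed $D$-dimensional cone in every perturbed feasible set.

**Lemma 4.1.** *Let $\Gamma\subseteq\mathbb R^k$ be an equilibrium cone, and let $A\in\mathbb R^{k\times n}$ satisfy $\ker A^T\cap N_\Gamma(0)=\{0\}$. Put $D:=n-\operatorname{codim}\Gamma$.*

*(a) Suppose that $A^{-1}(\Gamma)$ equals $U:=A^{-1}(\operatorname{lin}\Gamma)$. Then $\dim U=D$, and there is a piecewise linear map $\sigma:\mathbb R^k\to\mathbb R^n$ with*

$$
\{d\mid Ad+r\in\Gamma\}=\sigma(r)+U\qquad\forall\,r\in\mathbb R^k .
$$

*(b) In general, $D\ge0$, and there are a piecewise linear map $\sigma:\mathbb R^k\to\mathbb R^n$ and a polyhedral cone $C\subseteq\mathbb R^n$ of dimension $D$ with*

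$$
A(\sigma(r)+t)+r\in\Gamma\qquad\forall\,r\in\mathbb R^k,\ t\in C. \tag{9}
$$

**Proof.** (a) Write $\Gamma=\mathbb R^s\times\Gamma_0$ as in Lemma 2.3(b), and let $A_0$ and $r_0$ consist of the last $k-s$ rows of $A$ and $r$. Then $U=\ker A_0$, and our assumptions say that $L:=\operatorname{range}A_0$ and $\Gamma_0$ satisfy (4). Theorem 3.1 gives $\operatorname{rank}A_0=\operatorname{codim}\Gamma$, so $\dim U=D$. Let $\xi(r_0)$ be the unique point of $(r_0+L)\cap\Gamma_0$. Then $\sigma(r):=A_0^+(\xi(r_0)-r_0)$ has the required property, where $A_0^+$ is the pseudoinverse.

(b) Among all $d$ with $Ad\in\Gamma$, choose one for which the lineality space of $\Gamma':=T_\Gamma(Ad)$ has maximal dimension. We claim that

$$
A^{-1}(\Gamma')=A^{-1}(\operatorname{lin}\Gamma')=:U .
$$

Note first that the tangent cone of a finite union of polyhedral cones at a point $\xi$ is invariant under translations along $\mathbb R\xi$. Now suppose that $Ad'\in\Gamma'\setminus\operatorname{lin}\Gamma'$. For small $\tau>0$, Lemma 2.3(a) gives $A(d+\tau d')\in\Gamma$ and

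$$
T_\Gamma(A(d+\tau d'))=T_{\Gamma'}(Ad').
$$

The lineality space of this cone contains both $\operatorname{lin}\Gamma'$ and $Ad'$. This contradicts the choice of $d$ and proves the claim. The same invariance shows that $d\in U$.

By Lemma 2.3(a) and (3), $N_{\Gamma'}(0)\subseteq N_\Gamma(0)$. Hence part (a) applies to $\Gamma'$. It gives $\dim U=D$ and a piecewise linear map $\sigma'$ with $A(\sigma'(r)+u)+r\in\Gamma'$ for all $r$ and all $u\in U$. Since $\Gamma$ and $Ad+\Gamma'$ coincide near $Ad$, there is an $\varepsilon>0$ such that

$$
A(\tau d+\sigma'(r)+u)+r\in\Gamma\qquad\text{if }u\in U,\quad \|r\|_1+\|u\|_1\le\varepsilon\tau .
$$

This holds first for $\tau=1$ and then, by homogeneity, for all $\tau\ge0$. Thus (9) is satisfied by

$$
\sigma(r):=\sigma'(r)+\frac{\|r\|_1}{\varepsilon}\,d,\qquad C:=\{\tau d+u\mid \tau\ge0,\ u\in U,\ \|u\|_1\le\varepsilon\tau\}.
$$

The polyhedral cone $C$ lies in $U$ and contains a relative neighborhood of $d$. Hence $\dim C=D$. □

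A standard contraction argument now gives the main result of this section. We call a continuous map *piecewise $C^1$* if its value at each point is that of one of finitely many fixed $C^1$ maps.

**Theorem 4.2.** *Let (CQ) hold at $x^*\in X$. Then $D\ge0$, and there are a polyhedral cone $C\subseteq\mathbb R^n$ of dimension $D$ and a Lipschitz continuous, piecewise $C^1$ map $\varphi$, defined near the origin of $\mathbb R^k\times\mathbb R^n$, such that $\varphi(0,0)=x^*$ and*

*(i) $\varphi(r,t)\in M(r)$ whenever $t\in C$,*

*(ii) $\frac23\|t-t'\|\le\|\varphi(r,t)-\varphi(r,t')\|\le2\|t-t'\|$.*

*In particular, $r\mapsto\varphi(r,0)$ is a Lipschitz continuous selection of $M$ through $(0,x^*)$.*

**Proof.** Put

$$
\Gamma:=T_\Lambda(F(x^*)),\qquad A:=F'(x^*),\qquad R(x):=F(x)-F(x^*)-A(x-x^*). \tag{10}
$$

Take $\sigma$ and $C$ from Lemma 4.1(b), and let $\kappa\ge1$ be a Lipschitz constant of $\sigma$. Choose $\rho>0$ such that $R$ has Lipschitz constant $1/(2\kappa)$ on the closed ball of radius $\rho$ around $x^*$. For $\|t\|+\kappa\|r\|\le\rho/2$, the right-hand side of

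$$
x=x^*+t+\sigma(r+R(x)) \tag{11}
$$

maps this ball into itself and is a contraction with factor $1/2$. Let $\varphi(r,t)$ be its fixed point. Subtracting two instances of (11) gives

$$
\|\varphi(r,t)-\varphi(r',t')\|\le2\|t-t'\|+2\kappa\|r-r'\|,
$$

as well as the lower bound in (ii).

For $t\in C$, put $x:=\varphi(r,t)$ and $\tilde r:=r+R(x)$. Then (9) and (11) yield

$$
F(x)+r-F(x^*)=A(\sigma(\tilde r)+t)+\tilde r\in\Gamma .
$$

For small $(r,t)$, Lemma 2.3(a) therefore gives (i).

Finally, $\sigma$ agrees at each point with one of finitely many linear maps $\sigma_j$. Since $R'(x^*)=0$, equation (11) with $\sigma_j$ in place of $\sigma$ has a locally unique $C^1$ solution $\varphi_j(r,t)$ by the classical implicit function theorem. Near the origin, each value of $\varphi$ is a value of one of these maps. □

The existence of Lipschitz selections also characterizes the constraint qualification.

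**Theorem 4.3.** *For $x^*\in X$, the following statements are equivalent.*

*(a) Condition (CQ) holds at $x^*$.*

*(b) For every $(\bar r,\bar x)\in\operatorname{gph}M$ sufficiently close to $(0,x^*)$, there is a Lipschitz continuous selection $x(\cdot)$ of $M$ on a neighborhood of $\bar r$ with $x(\bar r)=\bar x$.*

**Proof.** If (a) holds, then Theorem 4.2 applies to $F+\bar r$ at $\bar x$ and gives (b).

Conversely, let $w\in N_\Lambda(F(x^*))$ satisfy $F'(x^*)^Tw=0$. As a finite union of polyhedra, $\Lambda$ has only finitely many different Fréchet normal cones, and these are closed. Hence $w\in N^F_\Lambda(z)$ for some points $z\in\Lambda$ arbitrarily close to $F(x^*)$. Apply (b) with $\bar r:=z-F(x^*)$ and $\bar x:=x^*$. For $\tau\downarrow0$, the points

$$
z_\tau:=F(x(\bar r+\tau w))+\bar r+\tau w\in\Lambda
$$

satisfy $z_\tau-z=O(\tau)$ and $w^T(z_\tau-z)=\tau\|w\|^2+o(\tau)$. Since $w$ is a Fréchet normal at $z$, it follows that $w=0$. □

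Our next result covers general parameters and perturbations that are merely continuous.

**Corollary 4.4.** *Let (CQ) hold at $x^*\in X$.*

*(a) Let $\tilde F(x,\omega)$ be continuously differentiable with $\tilde F(\cdot,\omega^*)=F$. Then there is a Lipschitz continuous map $x(\omega)$ near $\omega^*$ with $x(\omega^*)=x^*$ and $\tilde F(x(\omega),\omega)\in\Lambda$.*

*(b) There are $c,\delta>0$ with the following property. If $0<\varepsilon\le\delta$ and a map $e$ is continuous with $\|e(x)\|\le\varepsilon$ on the ball $\|x-x^*\|\le c\varepsilon$, then $F(x)+e(x)\in\Lambda$ has a solution in this ball.*

**Proof.** (a) Fix a small closed ball around $x^*$ and put $e(x,\omega):=\tilde F(x,\omega)-F(x)$. On this ball, the supremum norm and the Lipschitz constant of $e(\cdot,\omega)$ tend to zero as $\omega\to\omega^*$. Hence $x\mapsto\varphi(e(x,\omega),0)$ is a contraction of the ball with factor $1/2$ for $\omega$ near $\omega^*$. Its fixed point solves the system and is Lipschitz continuous in $\omega$.

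(b) Take $c:=2\kappa$ and apply Brouwer's theorem to $x\mapsto\varphi(e(x),0)$. □

The following example satisfies (CQ), although the usual sufficient conditions for an implicit function all fail.

**Example 4.5.** For $(a,b)\in\mathbb R^3\times\mathbb R^3$, consider

$$
a_1-b_1=0,\qquad a_2+b_2-a_3-b_3=0,\qquad 0\le a\perp b\ge0 .
$$

At the origin, the equation in Definition 2.1 gives

$$
(\gamma_1,\nu_1)=\mu_1(1,-1),\qquad(\gamma_2,\nu_2)=\mu_2(1,1),\qquad(\gamma_3,\nu_3)=-\mu_2(1,1).
$$

The sign conditions force $\mu=0$, so MPEC generalized MFCQ holds.

No branch satisfies MFCQ, because the first equation forces $a_1=b_1=0$ on each of them. Clarke's rank condition fails for the reformulation $\min\{a_i,b_i\}=0$, as the generalized gradients $(\frac12,\frac12)$ for $i=2,3$ show. Finally, $D=1$ and $X$ consists of four rays. Hence $X$ is neither convex nor a manifold near the origin, and no additional equation makes the system strongly regular. ◇

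The Aubin property alone is not enough, even for finite unions of polyhedra.

**Example 4.6.** Consider a piecewise linear version of the complex square,

$$
\eta(x):=\big(|x_1|-|x_2|,\ |x_1+x_2|-|x_1-x_2|\big).
$$

The lines $x_1=0$, $x_2=0$ and $x_1=\pm x_2$ bound eight sectors. The map $\eta$ sends each of them linearly and bijectively onto a quadrant and runs twice around the origin. Line segments can therefore be lifted from any preimage of their initial point, with a uniform bound on the increase in length. Thus $\eta^{-1}$ has the Aubin property, and (CQ) holds for $F(x):=(x,0)$ and the set $\operatorname{gph}\eta$ in place of $\Lambda$. However, a connected double covering of a circle has no continuous section. So $\eta^{-1}$ has no continuous selection near $0$.

This has a consequence for modelling. Absolute values can be expressed by complementarity constraints. Consider any system of the form (1), with auxiliary variables and with data that are $C^1$ jointly in all variables and a parameter $\omega$, whose solutions satisfy $\eta(x)=\omega$. By Corollary 4.4(a), it violates MPEC generalized MFCQ at every solution for $\omega=0$. ◇

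## 5 The Shape of the Feasible Set

We call $X$ a *Lipschitz manifold of dimension $D$ near $x$* if a bi-Lipschitz homeomorphism between open subsets of $\mathbb R^n$ takes $X$, near $x$, onto a relatively open piece of a $D$-dimensional subspace. Recall that $D=n-p-q$ for problem (1).

**Theorem 5.1.** *Let (CQ) hold at every point of a relatively open subset $X_0$ of $X$, for example a small neighborhood of a point satisfying (CQ).*

*(a) Every nonempty relatively open subset of $X_0$ has Hausdorff dimension $D$ and contains a bi-Lipschitz image of a $D$-dimensional ball.*

*(b) Let $\Sigma$ be the set of points of $X_0$ near which $X$ is not a Lipschitz manifold of dimension $D$. Then $\Sigma$ is closed and nowhere dense in $X_0$, and it is covered by countably many $C^1$ manifolds of dimension less than $D$.*

**Proof.** Fix $x^*\in X_0$ and use the notation (10).

(a) Near $x^*$, the set $X$ is contained in the union of the sets

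$$
\{x\mid F(x)-F(x^*)\in\operatorname{span}\Gamma_E\}.
$$

By Lemma 2.4(a) and (CQ), $\operatorname{range}A+\operatorname{span}\Gamma_E=\mathbb R^k$. Hence each of these sets is locally a $C^1$ manifold of dimension $D$. On the other hand, the map $\varphi(0,\cdot)$ from Theorem 4.2 embeds a small $D$-dimensional ball of $C$ into any given neighborhood of $x^*$ in $X$.

(b) Put $U(x^*):=A^{-1}(\operatorname{lin}\Gamma)$. Each subspace $A^{-1}(\operatorname{span}\Gamma_E)$ has dimension $D$ and contains $U(x^*)$. Thus $\dim U(x^*)\le D$.

If equality holds, all these subspaces coincide with $U(x^*)$, and so does $A^{-1}(\Gamma)$. With $\sigma$ from Lemma 4.1(a), we obtain for $(r,x)$ near $(0,x^*)$

$$
x\in M(r)\quad\Longleftrightarrow\quad x-x^*-\sigma(r+R(x))\in U(x^*). \tag{12}
$$

For $r=0$, the map on the right differs from a translation by a contraction. It is therefore a local bi-Lipschitz homeomorphism, and $x^*\notin\Sigma$. Consequently, $\dim U(x)<D$ for all $x\in\Sigma$.

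Next, choose finitely many affine functions whose signs describe the polyhedra that make up $\Lambda$. Partition $\Lambda$ into the cells on which all these signs are constant. For a cell $\Lambda_j$, let $F_j$ consist of the compositions of $F$ with those affine functions that vanish on $\Lambda_j$. The tangent cone of $\Lambda$ at a point of $\Lambda_j$ is described by the linear parts of these functions alone. Hence

$$
F_j(x)=0,\qquad\ker F_j'(x)\subseteq U(x)\qquad\forall\,x\in X_0\cap F^{-1}(\Lambda_j).
$$

At $x\in\Sigma\cap F^{-1}(\Lambda_j)$, select a maximal family of components of $F_j$ with linearly independent gradients. Near $x$, their common zero set is a $C^1$ manifold of dimension less than $D$ which contains $F^{-1}(\Lambda_j)$. Countably many of these neighborhoods cover $\Sigma\cap F^{-1}(\Lambda_j)$, which proves the covering statement.

The set $\Sigma$ is relatively closed by definition. By the covering statement and (a), it has empty interior in $X_0$. □

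In particular, an isolated solution with the Aubin property is strongly regular. One need not assume that the system is square.

**Corollary 5.2.** *Let (CQ) hold at $x^*\in X$. Then the following statements are equivalent.*

*(a) The point $x^*$ is isolated in $X$.*

*(b) $D=0$.*

*(c) $M$ has a single-valued Lipschitz continuous localization around $(0,x^*)$.*

**Proof.** Theorem 5.1(a) shows that (a) implies (b). If $D=0$, then $U(x^*)=\{0\}$ and (12) applies. It identifies the points of $M(r)$ near $x^*$ with the solutions of the contraction equation (11) for $t=0$, which gives (c). Clearly, (c) implies (a). □

The dimension formula fails under the next weaker condition of [13], MPEC generalized pseudonormality. By [13, Example 5.3], that condition holds for $a+b\le0$, $0\le a\perp b\ge0$, where $D=1$ and $X=\{0\}$. The formula also fails under (CQ) if $\Lambda$ is only assumed to be a Lipschitz manifold.

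**Example 5.3.** Let $\eta:\mathbb C^2\to\mathbb C\times\mathbb R$ be the positively homogeneous extension of the Hopf fibration,

$$
\eta(z):=\big(2z_1\bar z_2,\ |z_1|^2-|z_2|^2\big)/\|z\|,\qquad\eta(0):=0 .
$$

Its graph is a Lipschitz manifold of codimension $3$ in $\mathbb R^7$. For $z\ne0$, the derivative $\eta'(z)$ is surjective and depends only on $z/\|z\|$. Hence the Fréchet normals $(u,v)$ to the graph at these points satisfy $\|v\|\le c\|u\|$ with a fixed $c$. At the origin, the only Fréchet normal is zero, since $\eta$ is even and onto. Thus (CQ) holds for $F(z):=(z,0)$ and the set $\operatorname{gph}\eta$. The expected dimension is $4-3=1$, but the feasible set is $\{0\}$. ◇

It remains to ask how complicated $X$ can be at a point of $\Sigma$. Up to homotopy, every finite complex occurs.

**Theorem 5.4.** *For every nonempty finite simplicial complex $\Delta$, there is a system (1) with homogeneous linear constraint functions and $p=0$ such that MPEC generalized MFCQ holds at the origin and $X\setminus\{0\}$ is homotopy equivalent to $\Delta$.*

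**Proof.** We first replace $\Delta$ by a subcomplex of a cube. Label its vertices by distinct elements of $\{1,\dots,q\}$, where $q\ge2$. The set

$$
\{y\in[0,1]^q\mid \operatorname{supp}y\in\Delta,\ \max_iy_i=1\}
$$

is a union of faces of the cube and is homeomorphic to $\Delta$ by radial projection. As long as a vertex of the cube is missing, add an edge joining a vertex already present to a missing one. This preserves the homotopy type. We arrive at a subcomplex $\mathcal Z\simeq\Delta$ which contains all vertices of the cube but not the cube itself.

For disjoint $I,J\subseteq\{1,\dots,q\}$, let $[I,J]$ denote the face on which $y_i=0$ for $i\in I$ and $y_i=1$ for $i\in J$. Put $\varepsilon:=1/(2q)$, and let $X$ consist of all $(a,b)\in\mathbb R^q\times\mathbb R^q$ with $0\le a\perp b\ge0$ and

$$
\sum_{i\in I}a_i+\sum_{i\in J}b_i-(1-\varepsilon)\sum_{i=1}^q(a_i+b_i)\le0\qquad\forall\,[I,J]\notin\mathcal Z. \tag{13}
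$$

Let $(\lambda,\gamma,\nu)$ satisfy the conditions of Definition 2.1 at the origin. If $\lambda=0$, then $\gamma=\nu=0$. Otherwise, scale the components of $\lambda$ to sum to one. No face in (13) is a vertex, so each has an index outside $I\cup J$. Hence there is an index $i$ such that the faces with $i\notin I\cup J$ carry total weight at least $1/q$. For this index,

$$
\max\{\gamma_i,\nu_i\}\le\Big(1-\frac1q\Big)-(1-\varepsilon)<0,
$$

which is excluded by Definition 2.1. Thus MPEC generalized MFCQ holds.

Since $X$ is a cone, $X\setminus\{0\}$ is homotopy equivalent to

$$
X_1:=\Big\{(a,b)\in X\ \Big|\ \sum_i(a_i+b_i)=1\Big\}.
$$

This set is the union of the polytopes

$$
X_v:=\{(a,b)\in X_1\mid b_i=0\text{ if }v_i=0,\ \ a_i=0\text{ if }v_i=1\},\qquad v\in\{0,1\}^q .
$$

Take a nonempty set of vertices $v$, and let $[I,J]$ be the smallest face containing them. The corresponding polytopes intersect in those points of $X_1$ for which $\operatorname{supp}a\subseteq I$ and $\operatorname{supp}b\subseteq J$.

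If $[I,J]\notin\mathcal Z$, this intersection is empty by (13). If $[I,J]\in\mathcal Z$, then $I\cup J\ne\emptyset$. Give the permitted coordinates the common value $1/|I\cup J|$. A face $[I',J']\notin\mathcal Z$ is not contained in $[I,J]$, so $I\not\subseteq I'$ or $J\not\subseteq J'$. The first two sums in its inequality (13) therefore add up to at most $1-1/q$. Hence the chosen point lies in the intersection.

The nerve of the family $\{X_v\}$ is thus the union of the abstract simplices spanned by the vertex sets of the faces of $\mathcal Z$. Some of these simplices meet if and only if the corresponding faces meet. The nerve theorem [2] states that a finite union of polytopes is homotopy equivalent to its nerve. Applying it to the polytopes $X_v$, to these simplices and to the faces of $\mathcal Z$, we obtain $X_1\simeq\mathcal Z\simeq\Delta$. □

## 6 Final Remarks

MPEC generalized MFCQ retains two geometric consequences of the classical MFCQ: a Lipschitz continuous implicit function and the expected dimension of the feasible set. The manifold property survives on an open dense subset, while the local homotopy type at the remaining points can be that of any finite complex.

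Our proofs leave three questions open. They do not bound the Lipschitz constant of the selection in terms of the Aubin modulus. They do not show that the selections in Theorem 4.3 can be defined on a common neighborhood. Finally, they use polyhedrality and therefore do not cover second-order cone or semidefinite complementarity constraints.
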